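# Limits of the Separation Principle for Information Freshness under General Interference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talak, Karaman and Modiano showed that one stationary randomized scheduler has two guarantees in every single-hop network with general interference and i.i.d. channels. With sources that always have fresh updates, its average age of information is within a factor 2 of optimal. With Bernoulli or periodic sources feeding FIFO queues at a suitable load $\rho$, its age is within a constant factor of optimal. We determine how far the first guarantee can be improved without losing the second. For every $\rho\le 3/5$ there is an explicit threshold $\kappa(\rho)$, with $\kappa(1/2)=4/\mathrm e$. Every factor above the threshold can be combined with a constant-factor FIFO guarantee, and no factor below it can. If rates may be chosen freely, requiring a factor $1+\epsilon$ for fresh sources makes the worst-case FIFO peak age $(2/3+o(1))/\epsilon$ times the optimal fresh-source peak age. Thus a scheduler designed optimally for fresh information can be arbitrarily poor for buffered sources.

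## I. Introduction

A link scheduler in a monitoring network is often designed before it is known how the sources will feed it. An *active* source produces a fresh update whenever it is served. A *buffered* source produces updates at a chosen rate, and these wait in a FIFO queue. One would like a single scheduler to keep the age of information small in both cases.

Talak, Karaman and Modiano [1] found such a scheduler. Their stationary policy $\pi_C$ attains the optimal peak age $A^{\mathrm p*}$ for active sources, and is within a factor 2 of the optimal average age. Their *separation principle policy* (SPP) reuses $\pi_C$ for buffered sources, with each source generating at a fraction $\rho$ of its service rate. With Bernoulli generation and $\rho=1/2$, the peak age is at most $4A^{\mathrm p*}$.

The factor 2 is a real loss, even with one collision domain [2]. It is therefore natural to substitute a better active-source scheduler for $\pi_C$. We show how far this can be taken. The answer is given by

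$$\kappa(\eta)=2\int_0^\infty \big(1-(1-\eta)u\big)^+\,\mathrm e^{-\eta u}\,du,\qquad 0\le\eta\le1. \tag{1}$$

This function is continuous and increases strictly from 1 to 2. With $y=\eta/(1-\eta)$,

$$\kappa(\eta)=\frac2\eta\int_0^1(1-\mathrm e^{-yu})\,du=\frac{2(1+y)(y-1+\mathrm e^{-y})}{y^2}. \tag{2}$$

In particular $\kappa(1/2)=4/\mathrm e$ and $\kappa(\eta)=1+2\eta/3+O(\eta^2)$. Our results, for Bernoulli or periodic generation in the model of [1], are as follows.

- **The factor 2 can be lowered to any $c>\kappa(\rho)$.** The rates of the SPP are kept, and the buffered age remains within a constant multiple of $A^{\mathrm p*}$.
- **It cannot be lowered to any $c<\kappa(\rho)$ when $\rho\le3/5$.** In suitable networks, the buffered age is then an arbitrarily large multiple of $A^{\mathrm p*}$. This holds for all rates whose weighted mean generation interval is at most that of the SPP, even if the scheduler sees the queues. All four loads proposed in [1] are below $3/5$.
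- **Slowing the sources does not restore separation.** With unrestricted rates, a factor $1+\epsilon$ for active sources costs a worst-case factor $\Theta(1/\epsilon)$ for buffered sources. We find the leading constant relative to $A^{\mathrm p*}$.

The lower bounds need no complexity assumption. Their networks are very large and use general, rather than pairwise, interference. The upper bounds transform a given active-source policy, and we do not claim that a near-optimal one can be computed efficiently.

### A. Literature Survey

The age of a FIFO queue was analyzed in [3]. The factor 2 for memoryless schedules over a set system also appears in the probe scheduling work of Cohen et al. [4], who prove that exact optimization is NP-hard. An age-based policy that improves on $\pi_C$ in simulations was proposed in [2]. For a single cell, scheduling with FIFO queues is studied in [5], and scheduling under long-run throughput constraints in [6].

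The closest result in spirit is the age–delay tradeoff of Talak and Modiano [7]. There, approaching the minimum age through the choice of service distribution and queue discipline forces unbounded delay. Here the channels and the discipline are fixed, and the conflict comes from interference. We know of no earlier lower bound on serving both source models with one scheduler.

We borrow several tools. Mixing policies by coin tosses is standard (see, for example, [8]), and our backlog tail bound is Kingman's martingale argument [9]. Independent partitions of a ground set are the partition systems used for set cover [10]. Hard-to-cover set systems also give lower bounds for perpetual scheduling with maximum-type objectives [4], [11]. The choice of a good scale in Lemma 3 is the usual pigeonhole argument for a bounded monotone sequence.

### B. Organization

Section II gives the model. Section III gives a two-link example and the upper bounds. Section IV proves the lower bound, and Section V combines the two. Section VI concludes. Longer proofs are in the Appendix.

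## II. System Model

A network has a finite link set $E$, a family of feasible activation sets, and positive weights $w_e$ summing to 1. One feasible set is activated in each slot $t=1,2,\ldots$. The channel of link $e$ is on with probability $\gamma_e>0$, independently across links and slots. Link $e$ is *served*, written $S_e(t)=1$, if it is activated and its channel is on. Otherwise $S_e(t)=0$.

### A. Scheduling Policies

A policy may be randomized and may use the past, but not the current channel state. The *fresh age* starts at $A_e(1)=1$. It satisfies $A_e(t+1)=1$ if $S_e(t)=1$, and $A_e(t+1)=A_e(t)+1$ otherwise. The sequence $A_e(t)$ therefore consists of *runs* $1,2,\ldots,s$. Define

$$A^{\mathrm{ave}}(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_e w_e\,\mathbb E A_e(t),\qquad A^{\mathrm{ave}*}=\inf_\pi A^{\mathrm{ave}}(\pi).$$

Let $\mathcal F$ be the convex hull of the indicator vectors of feasible sets. Let $f^*$ minimize $\sum_e w_e/(\gamma_ef_e)$ over $\mathcal F$. The policy $\pi_C$ draws i.i.d. feasible sets with marginals $f^*$. Put $\mu_e=\gamma_ef_e^*$. By [1, Theorem 1, Lemma 1, Corollary 1],

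$$A^{\mathrm{ave}}(\pi_C)=A^{\mathrm p*}=\sum_e\frac{w_e}{\mu_e}\le 2A^{\mathrm{ave}*}-1. \tag{3}$$

The inequality does not need the limiting frequencies assumed in [1]. If the first $T$ ages of a link form $N$ runs, their mean is at least $(T/N+1)/2$. Also $\mathbb EN\le1+T\gamma_ef_e$, where $f\in\mathcal F$ is the vector of expected activation frequencies. Jensen's inequality then gives (3).

### B. Rate Control in Buffered Sources

Let $X_e(t)$ indicate that source $e$ generates a packet in slot $t$. Generation is independent of the channels. It is Bernoulli with rate $\lambda_e$, or periodic with integer period $1/\lambda_e$ and any phase. As in the queueing formulas of [1], a packet can be sent from the slot after its generation. Starting from an empty queue, the backlog satisfies

$$Q_e(t+1)=(Q_e(t)-S_e(t))^++X_e(t)=\max_{1\le s\le t}\Big[\sum_{i=s}^tX_e(i)-\sum_{i=s+1}^tS_e(i)\Big]. \tag{4}$$

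The *buffered age* $B_e(t)$ is $t$ minus the generation time of the last packet delivered before $t$, or $t$ if there is none. Define

$$B^{\mathrm{ave}}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_ew_e\,\mathbb EB_e(t),\qquad 
B^{\mathrm p}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_ew_e\frac{1+\mathbb EQ_e(t)}{\lambda_e}.$$

By Little's law, $B^{\mathrm p}$ is the peak age of [1], the mean generation interval plus the mean system time. The optimal values of both metrics are within constant factors of $A^{\mathrm p*}$ [1, Section V], so we measure them in that unit.

Write $H=\sum_ew_e/\lambda_e$. Clearly $B^{\mathrm p}\ge H$. The buffered age is at least the time since the last generation, so $B^{\mathrm{ave}}\ge H$ for Bernoulli sources and $B^{\mathrm{ave}}\ge H/2$ for periodic sources. Both metrics are also at least the time-averaged weighted backlog, since $B_e(t)\ge Q_e(t)$ and $\lambda_e\le1$.

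**Definition 1.** The rates *meet load* $\rho$ if $H\le A^{\mathrm p*}/\rho+1$.

The *SPP rates* at load $\rho$ are $\lambda_e=\rho\mu_e$ for Bernoulli sources and $1/\lambda_e=\lceil1/(\rho\mu_e)\rceil$ for periodic sources. They meet load $\rho$.

A policy is *separated* if it runs as though all sources were active, without observing packets or queues. The fresh age is defined for every policy, because it depends only on the service process.

## III. Improving the Scheduler for Active Sources

### A. A Two-Link Network

Separation already fails for a standard policy on two links. The age-based policy of [2], with its parameter set to zero, activates a feasible set maximizing $\sum_e w_e\gamma_eA_e(t)^2$.

**Proposition 1.** *For every integer $k\ge1$ there is a two-link network with $A^{\mathrm p*}\le4$ in which this policy, run on the fresh ages, gives $B^{\mathrm p},B^{\mathrm{ave}}\ge k/8$ for all rates.*

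*Proof.* Let $N=8^{k+1}$ and allow one link at a time. Take $\gamma=(1,1/N)$ and weights proportional to $(1,1/N)$. Equal time sharing shows $A^{\mathrm p*}\le4$. If $\lambda_1<2/k$, then $H\ge k/4$ and the claim follows.

Suppose $\lambda_1\ge2/k$, and let $t>(k+1)N$. With probability at least $4^{-k-1}$, channel 2 is off for the $(k+1)N$ slots before $t$. In the last $N$ of them, link 1 is activated only when $A_1>k$, hence at most $N/k+1$ times. Independently of that event, it generates at least $2N/k-1$ packets in expectation. So $\mathbb EQ_1(t)\ge4^{-k-1}(N/k-2)\ge k/4$, and $w_1\ge1/2$. ∎

The policy slows link 1 down during rare, long episodes. This adds little to its fresh age, but a FIFO backlog grows throughout each episode.

### B. The Mixed Policy

The remedy is to reserve some slots for $\pi_C$.

**Mixed policy $\pi_\eta$.** Let $\pi$ be separated and $0<\eta<1$. Declare each slot *stationary* independently with probability $\eta$, and use $\pi_C$ in those slots. In every other slot, perform the next step of a private copy of $\pi$ that sees only its own slots.

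Slowing $\pi$ down multiplies its age by $1/(1-\eta)$. The stationary slots recover part of this loss.

**Theorem 1.** *In every network, $A^{\mathrm{ave}}(\pi_\eta)\le\kappa(\eta)A^{\mathrm{ave}}(\pi)$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Suppose $A^{\mathrm{ave}}(\pi)\le A^{\mathrm p*}$ and $0<\rho<\eta<1$. Put $\delta=5\rho^{1/4}\eta/(\eta-\rho)$. Under $\pi_\eta$ and the SPP rates at load $\rho$,*

$$B^{\mathrm p},\,B^{\mathrm{ave}}\le(1+\delta)H\le(1+\delta)(1/\rho+1)A^{\mathrm p*}.$$

*For periodic sources, also $B^{\mathrm{ave}}\le(1/2+\delta)H+1/2$.*

*Proof.* See Appendix B. ∎

## IV. A Lower Bound for Buffered Sources

We now show that the loss $\kappa$ is unavoidable.

**Theorem 3.** *Let $0<\rho\le3/5$, $1\le c<\kappa(\rho)$ and $M>0$. There is a network with reliable channels and equal weights that has the following property. For all Bernoulli or periodic sources whose rates meet load $\rho$, and every policy $\pi$, separated or not,*

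$$A^{\mathrm{ave}}(\pi)\le cA^{\mathrm{ave}*}\quad\Longrightarrow\quad B^{\mathrm p},\,B^{\mathrm{ave}}\ge MA^{\mathrm p*}.$$

The network has many levels, with widely separated time scales. To serve level $j$ regularly, a scheduler must stay for a long time in one block of activation sets. Each such block slows down a few links of level $j-1$. The scheduler cannot keep the same blocks forever, because a short list of sets misses most links of higher levels. Hence almost every link of level $j-1$ is slowed down from time to time, and its rate must be low enough for those episodes.

### A. The Network

Let $n$ be a large integer and $L=n^4$. Let $R\ge4n^{2n+7}$ be a multiple of $n$. Put $P_1=R$ and $P_{j+1}=P_j^4$.

Consider a timetable with *rows* $0,1,\ldots,n^3P_{L+1}-1$. For $1\le j\le L+1$, divide the rows into consecutive intervals of length $n^3P_j$, called *$j$-blocks*. These partitions are nested.

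For $1\le j\le L$, the following experiment selects a set of rows.

1. Mark each $(j+1)$-block *weak*, independently with probability $1/n^2$.
2. Give each $j$-block the period $d=nP_j$ if it lies in a weak block, and $d=P_j$ otherwise.
3. Independently for each $j$-block, choose a uniform residue modulo $d$. Select the rows of that block with this residue.

Create one *level-$j$ link* for each outcome, with $\gamma_e=1$ and weight $\Pr(\text{outcome})/(LP_j)$. A set of links is feasible if some row is selected by all its members.

The weights are rational, so we can equalize them by splitting links into identical copies. We leave them unnormalized, which rescales all weighted ages by a common factor. Their sum is at most $1/R$, so meeting load $\rho$ now implies $H\le A^{\mathrm p*}/\rho+1/R$.

Let $\mathbb E_j$ and $\Pr_j$ refer to a uniformly random level-$j$ link. Its marks and residues follow the experiment above. For any quantities $x_e$,

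$$\sum_ew_ex_e=\frac1L\sum_{j=1}^L\frac{\mathbb E_jx_e}{P_j}. \tag{5}$$

**Lemma 1.** *In this network, $A^{\mathrm p*}\le1+1/n$ and $A^{\mathrm{ave}*}\le1/2+3/n$.*

*Proof.* In every $j$-block, $\mathbb E_jd\le(1+1/n)P_j$. Activating a uniform row gives a link a frequency equal to the average of $1/d$ over its blocks. The reciprocal of this frequency is at most the average of $d$. The first bound follows from (5).

Next, activate the rows cyclically in order. The first $d$ slots of a $j$-block form at most a fraction $1/n^2$ of it, and the age there is at most $2nP_j$. In the remaining slots the age averages $(d+1)/2$. So the mean age in the block is at most $(d+1)/2+2P_j/n$. Apply (5). ∎

### B. Properties of Every Schedule

Fix the rates, a horizon $T$ divisible by $P_{L+1}$, and an arbitrary sequence of $T$ rows. In this subsection each slot serves all links that selected its row. A slot *uses* the blocks containing its row. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $R$, $T$, the level, the rates and the sequence.

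For $3\le j\le L$, divide the $T$ slots into consecutive *$j$-windows* of length $W_j=P_j/n$. A $j$-block is *heavy* in a $j$-window if more than $W_j/n$ slots of the window use it. A slot is *light* if its $j$-block is not heavy in its window.

Let $\eta_j$ be the least number such that at least a fraction $1/n^2$ of the $j$-windows have at most $\eta_jW_j$ light slots. For every level, define

$$a_j=\frac1{TP_j}\sum_{t\le T}\mathbb E_jA_e(t),\qquad z_j=\mathbb E_j\frac1{P_j\lambda_e}.$$

By (5), the average of the $a_j$ is the weighted fresh age over the horizon, and the average of the $z_j$ is $H$.

The first property is that light slots increase the fresh age.

**Lemma 2.** *For $3\le j\le L$, we have $a_j\ge\kappa(\eta_j)/2-o(1)$.*

*Proof.* See Appendix C. ∎

The second is that the level below needs light slots to sustain its rates. Let $N_e(I)$ be the number of slots in window $I$ that serve $e$. Define the *deficit*

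$$\Delta_j=\text{average over } j\text{-windows } I \text{ of }\ \mathbb E_{j-1}\big(\lambda_e-N_e(I)/W_j\big)^+,$$

and put $\theta=n^{-2n-3}/2$.

**Lemma 3.** *For all but at most $4n^3$ indices $j\in\{3,\ldots,L\}$,*

$$\Delta_j\le\frac{\theta}{P_{j-1}}\quad\Longrightarrow\quad z_{j-1}\ge\frac{(1-1/n)^3}{\eta_j+3/n}.$$

*Proof.* See Appendix D. ∎

The last lemma shows that treating the levels unequally does not help. It is the only place where $\rho\le3/5$ is used.

**Lemma 4.** *For $0<\rho\le3/5$ there is $\beta\ge0$ such that $\kappa(\eta)\ge\kappa(\rho)-\beta(1/\eta-1/\rho)$ for all $\eta\in(0,1]$.*

*Proof.* See Appendix E. ∎

### C. Proof of Theorem 3

*Small deficits force a large fresh age.* Suppose a row sequence has $\Delta_j\le\theta/P_{j-1}$ for every $j$. Let $J$ be the set of indices covered by Lemma 3, so that $|J|=(1-o(1))L$. Put $\eta_j'=\min\{1,\eta_j+3/n\}$.

For $j\in J$, Lemma 3 gives $1/\eta_j'\le(1+o(1))z_{j-1}$. Lemma 1 gives $H\le1/\rho+o(1)$. Hence the average of $1/\eta'_j$ over $J$ is at most $1/\rho+o(1)$. By Lemma 4, the average of $\kappa(\eta'_j)$ is at least $\kappa(\rho)-o(1)$. Uniform continuity of $\kappa$ and Lemma 2 now give

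$$\frac1L\sum_{j=1}^La_j\ge\frac{\kappa(\rho)}2-o(1). \tag{6}$$

*A good policy therefore has a large deficit.* Choose $c<c_1<c_2<\kappa(\rho)$. Fix $n$ so large that the right side of (6) is at least $c_2/2$ and $c(1/2+3/n)<c_1/2$.

Let $A^{\mathrm{ave}}(\pi)\le cA^{\mathrm{ave}*}$. In each slot, enlarge the activated set to the full set of links of some row. This produces a random row sequence, with fresh ages no larger and service counts no smaller than those of $\pi$.

By Lemma 1, the left side of (6) has expectation at most $c_1/2$ for all large $T$. By Markov's inequality, some deficit exceeds its bound with probability at least $q=1-c_1/c_2$. Thus there is a $j$ for which, writing $P'=P_{j-1}$,

$$\mathbb E\Delta_j\ge\frac{q\theta}{LP'}. \tag{7}$$

*A large deficit forces a large backlog.* Put $W=W_j=(P')^4/n$. For a level-$(j-1)$ link $e$ and a $j$-window $I$, let $X_e(I)$ count the packets generated in $I$. Let $V$ be the smaller of $W$ and the actual backlog just after $I$. Then

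$$V\ge W\big(\lambda_e-N_e(I)/W\big)^+-|X_e(I)-\lambda_eW|.$$

For both source models, $\mathbb E|X_e(I)-\lambda_eW|\le\sqrt W$. By (7), the mean of $V$ over links, windows and realizations is at least $Wq\theta/(LP')-\sqrt W$.

A backlog grows by at most one per slot, so $\sum_{t\in I}Q_e(t+1)\ge V^2/2$. Apply Jensen's inequality and (5). For large $R$, the expected weighted backlog, averaged over slots $2,\ldots,T+1$, is at least

$$\frac1{2LP'}\Big(\frac{q\theta P'}{L\sqrt n}-1\Big)^2\ge\frac{q^2\theta^2}{8L^3n}\,R.$$

The right side does not depend on $T$ or $j$, so it bounds both buffered metrics from below. Choose $R$ so that it exceeds $2M\ge MA^{\mathrm p*}$. ∎

## V. Performance Bounds for Separation

Fix one generation model and one metric $B\in\{B^{\mathrm p},B^{\mathrm{ave}}\}$. Call a factor $c$ *compatible with load $\rho$* if there is a finite $M$ with the following property. Every network has a policy $\pi$, and rates meeting load $\rho$, for which $A^{\mathrm{ave}}(\pi)\le cA^{\mathrm{ave}*}$ and $B\le MA^{\mathrm p*}$. The results of [1] give $c=2$.

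**Corollary 1.** *Let $0<\rho\le3/5$. Every $c>\kappa(\rho)$ is compatible with load $\rho$, using a separated policy and the SPP rates. No $c<\kappa(\rho)$ is compatible with load $\rho$.*

*Proof.* For $c>\kappa(\rho)$, choose $\eta\in(\rho,1)$ with $\kappa(\eta)<c$. Take a separated policy that is within a factor $c/\kappa(\eta)$ of optimal and no worse than $\pi_C$. Apply Theorems 1 and 2. The second claim is Theorem 3. ∎

Table I evaluates the threshold at the loads chosen in [1].

**Table I. Active-source factors compatible with the loads of the SPP.**

| Buffered metric | Generation | Load $\rho$ | Factor in [1] | Threshold $\kappa(\rho)$ |
|---|---|---|---|---|
| Peak | Bernoulli | $1/2$ | 2 | $4/\mathrm e\approx1.47$ |
| Peak | Periodic | $\approx0.594$ | 2 | $\approx1.60$ |
| Average | Bernoulli | $\approx0.53$ | 2 | $\approx1.51$ |
| Average | Periodic | $\approx0.515$ | 2 | $\approx1.49$ |

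We now remove the restriction on rates. Define

$$\Phi(\epsilon)=\sup_{\text{networks}}\ \inf\Big\{\frac{B}{A^{\mathrm p*}}\ :\ A^{\mathrm{ave}}(\pi)\le(1+\epsilon)A^{\mathrm{ave}*}\Big\},$$

where the infimum is over all policies, rates and phases.

**Corollary 2.** *As $\epsilon\to0$,*

$$\Phi(\epsilon)=\frac{2/3+o(1)}{\epsilon}$$

*for peak age under either generation model, and for average age under Bernoulli generation. For average age under periodic generation, $\Phi(\epsilon)=(1/3+o(1))/\epsilon$. Separated policies attain these asymptotics.*

*Proof.* Take any $\rho\le3/5$ with $\kappa(\rho)>1+\epsilon$, and apply Theorem 3 with $c=1+\epsilon$ and $M=1/\rho$. If the rates meet load $\rho$, then $B\ge A^{\mathrm p*}/\rho$. Otherwise $H>A^{\mathrm p*}/\rho$. Hence $\Phi(\epsilon)\ge1/\rho$, or $1/(2\rho)$ for periodic average age. Let $\rho$ decrease to $\kappa^{-1}(1+\epsilon)=(3/2+o(1))\epsilon$.

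Conversely, take a separated policy within a factor $1+\epsilon^2$ of optimal and no worse than $\pi_C$. Choose $\eta$ with $\kappa(\eta)(1+\epsilon^2)=1+\epsilon$, and put $\rho=\eta(1-\eta^{1/8})$. Then $\rho=(3/2+o(1))\epsilon$ and $\delta\le5\eta^{1/8}\to0$. Theorems 1 and 2 give the matching bounds. ∎

The same argument also applies away from the limit. Taking $\rho=1/4$ and $M=5$ shows that no choice of rates preserves the bound $B^{\mathrm p}\le4A^{\mathrm p*}$ of [1] in every network once the active-source factor is below $\kappa(1/4)\approx1.197$.

## VI. Conclusion

Under general interference, the factor 2 for active sources and the separation principle for buffered sources constrain each other. At load $\rho\le3/5$, the factor can approach $\kappa(\rho)$ from above but cannot go below it while a constant buffered guarantee is kept. Randomly reserving slots for $\pi_C$ suffices to approach this threshold. We have not determined the threshold for larger loads, or for restricted interference models such as matchings.

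## Appendix

### A. Proof of Theorem 1

Assume $A=A^{\mathrm{ave}}(\pi)$ is finite, and put $y=\eta/(1-\eta)$. Let $\tau_k$ be the slot of the $k$th private step, with $\tau_0=0$. Let $\tilde A_e(k)$ be the private copy's fresh age at step $k$. The private run has the law of $\pi$. It is independent of the coin tosses and of the outcomes in stationary slots.

*The age between two steps.* Condition on $\tilde A_e(k)=a$. For $t\in(\tau_{k-1},\tau_k]$, trace slots backwards from $t-1$. Stop at the $a$th private step, counting slot 0 as a step, or earlier at a stationary slot serving $e$. The length of this trace is $A_e(t)$.

Slot $\tau_{k-1}+1+i$ belongs to the interval with probability $\eta^i$, and the earlier gaps between steps are i.i.d. geometric. So the expected sum of ages over the interval is $1/(1-\eta)$ times the expected length of the same trace through an i.i.d. sequence of slots.

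In that sequence, a slot is a private step with probability $1-\eta$, and a stationary slot serving $e$ with probability $\eta\mu_e$. By Wald's identity, the expected length is

$$\frac{1-(1+y\mu_e)^{-a}}{\eta\mu_e}\le\frac{1-\mathrm e^{-y\mu_ea}}{\eta\mu_e}=:\psi_e(a).$$

For $\zeta>0$ and $K=\lceil(1+\zeta)(1-\eta)T\rceil$, the event $\tau_K<T$ has exponentially small probability. The first $T$ ages always sum to at most $T^2$. Letting $T\to\infty$ and then $\zeta\to0$ gives

$$A^{\mathrm{ave}}(\pi_\eta)\le\limsup_{K\to\infty}\frac1K\sum_{k\le K}\sum_ew_e\,\mathbb E\psi_e(\tilde A_e(k)). \tag{8}$$

*Averaging over runs.* For concave $\psi$ and a run $1,\ldots,s$ with mean $m=(s+1)/2$,

$$\frac1s\sum_{a=1}^s\psi(a)\le\int_0^1\psi\big(1+2(m-1)x\big)\,dx.$$

For $s>1$ this follows from the trapezoid rule, because $(\psi(1)+\psi(s))/2$ is at most the left side. For $s=1$ it is an equality.

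The right side is concave in $m$. Put $m_e=\frac1K\sum_{k\le K}\mathbb E\tilde A_e(k)$. Jensen's inequality over runs and realizations gives

$$\frac1K\sum_{k\le K}\mathbb E\psi_e(\tilde A_e(k))\le\int_0^1\psi_e\big(1+2(m_e-1)x\big)\,dx. \tag{9}$$

*Averaging over links.* Put $Z=2A-1$, so that $Z\ge A^{\mathrm p*}$ by (3). For any $b_e\ge0$, write $b=\sum_ew_eb_e$. Jensen's inequality with weights $w_e/(\mu_eA^{\mathrm p*})$, followed by monotonicity of $p\mapsto p(1-\mathrm e^{-yb/p})$, gives

$$\sum_ew_e\psi_e(b_e)\le\frac{A^{\mathrm p*}}\eta\big(1-\mathrm e^{-yb/A^{\mathrm p*}}\big)\le\frac Z\eta\big(1-\mathrm e^{-yb/Z}\big).$$

Use this in (8) and (9), noting that $\limsup_K\sum_ew_em_e=A$. With $U$ uniform on $[1/Z,1]$ we have $A=Z\,\mathbb EU$, and therefore

$$\frac{A^{\mathrm{ave}}(\pi_\eta)}A\le\frac{\mathbb E[1-\mathrm e^{-yU}]}{\eta\,\mathbb EU}.$$

The right side is an average of the decreasing function $(1-\mathrm e^{-yu})/(\eta u)$ over $[1/Z,1]$, with density proportional to $u$. Extending the interval to $[0,1]$ can only increase it. By (2), the result is $\kappa(\eta)$. ∎

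### B. Proof of Theorem 2

Put $r=\rho/\eta$, and fix a link. The stationary slots serve it as a Bernoulli process of rate $\nu=\eta\mu_e\ge\lambda_e/r$, independent of generation.

*Second moment of the backlog.* By (4), $Q_e(t)\le1+\max_{s\ge0}Y_s$. Here $Y_s$ is the number of arrivals minus the number of stationary services in the $s$ slots before $t$. For Bernoulli generation, $r^{-Y_s}$ is a supermartingale in $s$, because

$$\big(1+\lambda_e(1-r)/r\big)\big(1-\nu(1-r)\big)\le1.$$

For periodic generation, replace the arrival count by $\lambda_es$, which changes it by at most one. The same argument applies, since $r^{-\lambda_e}\le1+\lambda_e(1-r)/r$.

In both cases the maximal inequality gives $\Pr(Q_e(t)\ge k+2)\le r^k$. Consequently

$$\big(\mathbb EQ_e(t)^2\big)^{1/2}\le2+\frac{\sqrt{r(1+r)}}{1-r}\le\frac3{1-r}. \tag{10}$$

*Fraction of busy slots.* Consider the runs of the fresh age in slots $1,\ldots,T$. A run containing a slot with positive backlog either ends with a delivery, or is the last run and ends with a waiting packet. So the number of such runs is at most the number of generated packets, whose mean is at most $\lambda_eT+1$.

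The squared lengths of all runs sum to at most $2\sum_{t\le T}A_e(t)$. Let bars denote expected averages over these $T$ slots. By Cauchy–Schwarz, the expected fraction of slots with positive backlog is at most $\big(2(\lambda_e+1/T)\bar A_e\big)^{1/2}$. A second application, with (10), gives

$$\bar Q_e\le\frac3{1-r}\big(2(\lambda_e+1/T)\bar A_e\big)^{1/4}.$$

Theorem 1 gives $A^{\mathrm{ave}}(\pi_\eta)\le2A^{\mathrm p*}\le2\rho H$. By Hölder's inequality,

$$\limsup_{T\to\infty}\sum_e\frac{w_e}{\lambda_e}\bar Q_e\le\frac3{1-r}H^{3/4}(4\rho H)^{1/4}\le\delta H. \tag{11}$$

This proves the peak age bound. Also $H\le(1/\rho+1)A^{\mathrm p*}$, since $A^{\mathrm p*}\ge1$.

*Average age.* Extend the generation process to nonpositive slots, regarding those packets as already delivered. Let $G_0$ be the time from the last generation before $t$ to $t$, and let $G_1,G_2,\ldots$ be the preceding generation intervals. Under FIFO,

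$$B_e(t)\le\sum_{i\ge0}G_i\,\mathbf 1\{Q_e(t)\ge i\}.$$

For periodic generation, $G_0$ has time average $(1/\lambda_e+1)/2$, and $G_i=1/\lambda_e$ for $i\ge1$. So (11) gives $B^{\mathrm{ave}}\le(1/2+\delta)H+1/2\le(1+\delta)H$.

For Bernoulli generation, the $G_i$ are i.i.d. with mean $1/\lambda_e$ and independent of the service process. By (4), $Q_e(t)$ is nonincreasing in each $G_i$. Conditional on all the other variables, $G_i$ and $\mathbf 1\{Q_e(t)\ge i\}$ therefore have nonpositive covariance. Hence $\mathbb EB_e(t)\le(1+\mathbb EQ_e(t))/\lambda_e$, and $B^{\mathrm{ave}}\le B^{\mathrm p}$. ∎

### C. Proof of Lemma 2

Write $P=P_j$, $\eta=\eta_j$ and $C=\lceil\ln n\rceil$. Fewer than a fraction $1/n^2$ of the windows have fewer than $\eta W_j$ light slots. Discard each time $t$ whose preceding $CP$ slots meet such a window, and discard all $t\le CP$. The discarded fraction is at most $(Cn+1)/n^2+CP/T=o(1)$.

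Fix a remaining $t$ and an integer $i=uP$ with $0\le u<C$. Among the $i$ slots before $t$, let $l_bP$ light slots and $h_bP$ other slots use the $j$-block $b$. Then $\sum_b(h_b+l_b)=u$.

These slots meet at most $un+2$ windows and contain at least $un-2$ whole windows. Each window has at most $P/n^2$ light slots using $b$. Therefore

$$l_b\le\frac{C+1}n,\qquad \Lambda:=\sum_bl_b\ge\eta u-\frac2n.$$

Condition on the marks of a random level-$j$ link. Its residues in different $j$-blocks are independent, and it selects any given row with probability at most $1/P$. Hence

$$\Pr\nolimits_j(A_e(t)>i)\ge\prod_b(1-h_b-l_b)^+.$$

For $h,l\ge0$, the bound $\mathrm e^{-l}\le1-l+l^2/2$ gives

$$(1-h-l)^+\ge(1-h)^+\mathrm e^{-l}-l(h+l).$$

Errors in a product of numbers in $[0,1]$ at most add. Also $\prod_b(1-h_b)^+\ge(1-\sum_bh_b)^+$. It follows that

$$\Pr\nolimits_j(A_e(t)>i)\ge(1-u+\Lambda)^+\mathrm e^{-\Lambda}-\frac{C(C+1)}n.$$

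The first term is nondecreasing and 1-Lipschitz in $\Lambda\in[0,u]$. Thus

$$\Pr\nolimits_j(A_e(t)>i)\ge\big(1-(1-\eta)u\big)^+\mathrm e^{-\eta u}-O(C^2/n).$$

Sum over $0\le i<CP$ and divide by $P$. The integrand of (1) is nonincreasing and at most $\mathrm e^{-u}$, so

$$\frac{\mathbb E_jA_e(t)}P\ge\frac{\kappa(\eta)}2-\mathrm e^{-C}-O(C^3/n).$$

Averaging over $t$ proves the lemma. ∎

### D. Proof of Lemma 3

*Choosing the level.* Call a block *frequent* if at least $T/R$ slots use it. Let $\sigma_j$ be the fraction of slots whose $j$-block is frequent. The blocks are nested, so $\sigma_j$ is nondecreasing and $\sum_{j=3}^L(\sigma_j-\sigma_{j-2})\le2$. Thus all but at most $4n^3$ indices satisfy

$$\sigma_j-\sigma_{j-2}\le\frac1{2n^3}. \tag{12}$$

Fix such a $j$, and write $W=W_j$ and $P'=P_{j-1}$. All probabilities and expectations below refer to a random level-$(j-1)$ link $e$.

Call a slot *repetitive* if its $(j-2)$-block is frequent. There are at most $R$ such blocks, with at most $Rn^3P_{j-2}$ rows in total. So some repetitive slot serves $e$ with probability at most $Rn^3P_{j-2}/P'\le n^3/R^2$.

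*Choosing the windows.* Call a slot *intermediate* if its $j$-block is frequent but the slot is not repetitive. By (12), at most a fraction $1/(2n^2)$ of the windows contain more than $W/n$ intermediate slots.

Let $\mathcal W$ consist of the windows with at most $\eta_jW$ light slots and at most $W/n$ intermediate slots. It contains at least a fraction $1/(2n^2)$ of all windows.

*Most links are slowed down in these windows.* For $I\in\mathcal W$, let $\mathcal K(I)$ be the set of $j$-blocks that are heavy in $I$ but not frequent. Then $|\mathcal K(I)|\le n$. Define

$$\chi_I(e)=n^{2|\mathcal K(I)|}\,\mathbf 1\{\text{every block of }\mathcal K(I)\text{ is weak for }e\}.$$

We have $\mathbb E\chi_I=1$ and $\chi_I\le n^{2n}$. The variables $\chi_I$ and $\chi_{I'}$ are independent when $\mathcal K(I)$ and $\mathcal K(I')$ are disjoint.

A block that is not frequent is heavy in at most a fraction $n/R$ of all windows. So, for each $I$, the set $\mathcal K(I')$ meets $\mathcal K(I)$ for at most a fraction $2n^4/R$ of the windows $I'\in\mathcal W$. The average $\bar\chi$ of $\chi_I$ over $\mathcal W$ therefore has mean 1 and variance at most $2n^{2n+4}/R$.

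Call $e$ *typical* if $\bar\chi(e)\ge1-1/n$ and no repetitive slot serves it. By Chebyshev's inequality,

$$\Pr(e\text{ is not typical})\le\frac{2n^{2n+6}}R+\frac{n^3}{R^2}\le\frac1n.$$

*Typical links must have low rates.* Every nonrepetitive slot of $I\in\mathcal W$ is light, is intermediate, or uses a block of $\mathcal K(I)$. Condition on marks for which $\chi_I>0$. A slot of the last kind then serves $e$ with probability $1/(nP')$. Any other slot does so with probability at most $1/P'$. Hence

$$\mathbb E\big[\chi_I\,N_e(I)\,\mathbf 1_{\mathrm{typical}}\big]\le(\eta_j+2/n)\,W/P'.$$

Multiply the inequality $\lambda_e\le N_e(I)/W+(\lambda_e-N_e(I)/W)^+$ by $\chi_I\mathbf 1_{\mathrm{typical}}$, and average over $e$ and $I\in\mathcal W$. If $\Delta_j\le\theta/P'$, we obtain

$$(1-1/n)\,\mathbb E[\lambda_e\mathbf 1_{\mathrm{typical}}]\le\frac{\eta_j+2/n}{P'}+2n^{2n+2}\Delta_j\le\frac{\eta_j+3/n}{P'}.$$

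Finally, Cauchy–Schwarz gives

$$(1-1/n)^2\le\Pr(e\text{ is typical})^2\le z_{j-1}\,\mathbb E[P'\lambda_e\mathbf 1_{\mathrm{typical}}].$$

The last two displays prove the lemma. ∎

### E. Proof of Lemma 4

Put $v=1/\eta-1$, $y=1/v$ and $g(v)=\kappa(1/(1+v))$. The function $g$ is continuous and decreasing, with $g(0)=2$. From (2),

$$g(v)=2\big[1-v^2+(v+v^2)\mathrm e^{-y}\big],\qquad g'(v)=2\big[-2v+(2+2v+y)\mathrm e^{-y}\big],$$

$$g''(v)=2\mathrm e^{-y}\big[2+2y+y^2+y^3-2\mathrm e^y\big]=2y^3\mathrm e^{-y}\Big[1-2\sum_{k\ge3}\frac{y^{k-3}}{k!}\Big].$$

The last bracket decreases in $y$ and is positive at $y=3/2$. So $g$ is concave on $[0,v_0]$ and convex on $[v_0,\infty)$, for some $v_0<2/3$.

Take the tangent to $g$ at $v=1/\rho-1\ge2/3$. It lies below $g$ on $[v_0,\infty)$. Its value at zero is

$$g(v)-vg'(v)=2\big[1+v^2-(1+v+v^2)\mathrm e^{-y}\big].$$

This is at most $g(0)=2$ exactly when $\mathrm e^y\le1+y+y^2$. That inequality holds for $0<y\le3/2$, because $(\mathrm e^y-1-y)/y^2$ is increasing and is less than 1 at $3/2$.

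The tangent thus lies below $g$ at both ends of $[0,v_0]$, and by concavity on the whole interval. Take $\beta=-g'(1/\rho-1)$. ∎
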